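# How Fast Is Fast Enough? Tight Bounds on the Peak Speed of Minimum-Energy Schedules with Processor Eligibility Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-migratory speed scaling on $m$ processors with eligibility restrictions, a common deadline, no minimum speed, and power $s^\alpha$ for a fixed $\alpha>1$. Let $T$ be the smallest speed limit that admits a schedule and $W$ the largest task size, with the deadline scaled to 1. Rounding the convex relaxation gives a constant-factor approximation of the energy at speed at most $T+W$. We show that no constant multiple of $W$ is enough for the exact optimum, whatever the running time. In the worst case the optimum needs speed $T+\Theta(\log m)W$, even if the processors lie on a line and each task is eligible on at most two adjacent ones. A speed limit of $T+kW$ increases the minimum energy by a worst-case factor of $1+2^{-\Theta(k)}$. For relative speed limits we also obtain the leading constants. The optimum needs speed $(\frac14+o(1))\frac{\ln m}{\ln\ln m}\,T$ in the worst case, and a limit of $\kappa T$ costs a worst-case factor of $1+\kappa^{-(4+o(1))\kappa}$.

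## 1 Introduction

Speed scaling saves energy because power is a convex function of speed [2]. When parallel processors share a deadline, it therefore pays to spread the work evenly. An even spread also keeps the highest speed low, so one might expect a minimum-energy schedule to respect any reasonably generous speed limit.

Jin, Zhang, Song, Fan and Liu [1] studied this setting when each task $J_j$, of size $w_j$, may run only on a given set $\mathcal M_j$ of processors. For equal tasks they find an optimal schedule that also minimizes the highest speed. For general tasks they round a convex relaxation. The energy is then within a factor $2^{\alpha-1}(2-m^{-\alpha})$ of optimal, and each load exceeds its fractional value by at most $W=\max_jw_j$. They conclude that, for deadline 1, the speed limit
$$G=\max_i\sum_{j:\,P_i\in\mathcal M_j}\frac{w_j}{|\mathcal M_j|}+W$$
is "fast enough" for their algorithm.

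We ask how far the energy guarantee can be improved while a speed guarantee of this kind is kept. In particular, which speed limit is fast enough for the optimum itself?

**Previous Work:** The additive error $W$ goes back to Lenstra, Shmoys and Tardos [3]. Azar et al. [4] gave one schedule that is a 2-approximation for all $\ell_p$ norms of the loads, and Kumar et al. [5] gave multicriteria approximations on unrelated machines. These results lose a constant factor in each objective. They do not say what happens to the speed as the energy ratio tends to 1.

For equal tasks there is no conflict, since one schedule is optimal for all these norms [6]. Its loads lie within one task of the fractional optimum, as a special case of a proximity theorem of Frank and Murota [7]. For unequal tasks, the general proximity bound of Hochbaum and Shanthikumar [8] grows with the number of variables and the subdeterminants of the constraint matrix.

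Without eligibility restrictions and for $\alpha=2$, the worst ratio between the makespan of a minimum-energy schedule and the optimal makespan is a constant. Asadpour and Saberi [9] studied it as the *inefficiency ratio of stable equilibria*, and Mamageishvili and Penna [10] placed it between $7/6$ and $4/3$.

With restrictions, the closest results are those of Awerbuch et al. [11] and Gairing et al. [12]. They concern pure Nash equilibria, that is, schedules in which no single task can move to lower the energy. The worst equilibrium has makespan $(1+o(1))\ln m/\ln\ln m$ times the optimum. This is an upper bound for our ratio, but it gives no lower bound, because a bad equilibrium need not be a global optimum. We know of no earlier unbounded lower bound for the global optimum.

**Our contribution:** For every fixed $\alpha>1$ we determine the following worst-case quantities, where $T$ is the smallest feasible speed limit.

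| Speed limit | Needed for the exact optimum | Relative energy loss |
|---|---|---|
| $T+kW$ | $k=\Theta(\log m)$ | $2^{-\Theta(k)}$ |
| $\kappa T$ | $\kappa=(\frac14+o(1))\dfrac{\ln m}{\ln\ln m}$ | $\kappa^{-(4+o(1))\kappa}$ |

The first row is our main result. Its lower bound is an explicit instance on a line, whose unique optimum also exceeds $G$ by $\Omega(\log m)W$. Thus any analogue of the rounding theorem of [1] with energy ratio $1+\varepsilon$ needs additive error $\Omega(\log(1/\varepsilon))W$. We also show that no load of an optimum exceeds its fractional value by more than $O(\log m)W$, and that this is tight.

For $\alpha=2$, the second row says that the inefficiency ratio of stable equilibria under eligibility restrictions is asymptotically one quarter of the pure price of anarchy. All our lower bounds use at most two eligible processors per task, and none needs a complexity assumption.

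Counting processors above successive load levels, and using trees of factorial growth, are ideas from [11, 12]. Combining optimal schedules for two objectives is in the spirit of Stein and Wein [13]. The main new ingredients are a sequence of task sizes that obstructs every shift of work along a line (Lemma 2) and a randomized exchange argument (Lemma 5).

Section 2 fixes the model and Section 3 gives a repair procedure. Sections 4 and 5 treat additive and multiplicative speed limits, and Section 6 concludes.

## 2 Problem and Model

There are processors $P_1,\dots,P_m$ and finitely many tasks. Task $J_j$ has size $w_j>0$ and a nonempty eligible set $\mathcal M_j$. A *schedule* $H$ assigns each task to one eligible processor, and the *load* $L_i$ is the work assigned to $P_i$.

We scale the deadline to 1 and impose no minimum speed. By convexity, $P_i$ runs at the constant speed $L_i$, so the energy is
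$$E(H)=\sum_i f(L_i),\qquad f(x)=x^\alpha .$$
Thus $T$ is the minimum makespan, and $T\ge W$.

Let $OPT(s)$ be the minimum energy of a schedule with all loads at most $s$, and let $OPT=OPT(\infty)$. A schedule is *energy-optimal* if its energy is $OPT$. The worst-case losses caused by a speed limit are
$$\mathrm{add}(k)=\sup\frac{OPT(T+kW)}{OPT}-1,\qquad \mathrm{mul}(\kappa)=\sup\frac{OPT(\kappa T)}{OPT}-1,$$
where the suprema range over all instances, with any number of processors. Constants in asymptotic notation may depend on $\alpha$ but not on the instance.

We fix a schedule of makespan $T$ and call the processor it gives to a task the *home* of that task. The tasks with a common home have total size at most $T$. For a schedule $H$ under discussion, $N(t)$ is the number of processors with $L_i>t$. For $u>0$ we write
$$g_u(x)=f(x)-f(u)-f'(u)(x-u).$$
This function is convex, vanishes at $u$, decreases on $[0,u]$ and increases on $[u,\infty)$.

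## 3 Preliminary Lemma

The following procedure enforces a speed limit $u\ge T$.

> **Algorithm 1: Repair$(H,u)$.** While some processor has load greater than $u$, choose a task on it whose home is elsewhere, and move that task home.

Such a task exists, since otherwise the load would be at most $T$. Each task moves at most once, so the procedure stops.

**Lemma 1.** *Suppose $W\le1$ and $u\ge\max\{T,1\}$. For every schedule $H$, Algorithm 1 returns a schedule $H'$ with all loads at most $u$ and*
$$E(H')-E(H)\le f''(u)\,\bigl(N(u-1)-4N(u+4)\bigr).$$
*In particular, if $H$ is energy-optimal, then $N(u+4)\le N(u-1)/4$.*

*Proof.* A processor that gives up a task keeps more than $u-1$. So the new loads satisfy $\min\{L_i,u-1\}\le L_i'\le u$. The total work is unchanged, hence
$$E(H')-E(H)=\sum_i\bigl(g_u(L_i')-g_u(L_i)\bigr).$$
A term with $L_i\le u-1$ is at most 0. Every other term is at most $g_u(u-1)-g_u(L_i)$. The sum is therefore at most $g_u(u-1)N(u-1)-g_u(u+4)N(u+4)$.

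Since $xf''(x)$ is increasing and $u\ge1$, we have $f''(u-z)\le f''(u)/(1-z)$ for $0\le z<1$, and $f''(u+z)\ge f''(u)/(1+z)$ for $z\ge0$. Thus
$$g_u(u-1)=\int_0^1(1-z)f''(u-z)\,dz\le f''(u),$$
$$g_u(u+4)=\int_0^4(4-z)f''(u+z)\,dz\ge(5\ln5-4)f''(u)>4f''(u).\qquad\square$$

## 4 Additive Speed Limits

We build a line along which the loads decline slowly. Shifting work to the right would level them. We choose the task sizes so that the rounding errors of any such shift cost more than it gains.

Fix an integer $R\ge1$. The line consists of blocks $0,1,\dots,R$ from left to right. Block $r$ has $2n_r$ processors, where $n_r=4^r$, in the order
$$a_{r,1},\,b_{r,1},\,a_{r,2},\,b_{r,2},\,\dots,\,a_{r,n_r},\,b_{r,n_r}.$$
So $m=\frac23(4^{R+1}-1)$. We also number the processors $P_1,\dots,P_m$ along the line.

*Link* $e$ joins $P_e$ and $P_{e+1}$. Its *size* $\omega_e$ is $j/(j+1)$ if it joins $a_{r,j}$ to $b_{r,j}$, and 1 otherwise. Within a block the sizes thus read $\frac12,1,\frac23,1,\frac34,\dots$

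A *flow* is a vector $(x_0,\dots,x_m)$ with $x_0=x_m=0$ in which every other $x_e$ is a nonnegative integer multiple of $\omega_e$. For a flow, put
$$d_i=x_{i-1}-x_i,\qquad Q=\sum_id_i^2 .$$
For $1\le r\le R$, let $\phi_r$ be the flow on the link entering block $r$. It is an integer.

**Lemma 2.** *Every flow satisfies $\sum_{r=1}^R\phi_r\le87\,Q$.*

*Proof.* Let $Q_r$ be the part of $Q$ contributed by block $r$. Fix $r\ge1$ with $\phi=\phi_r\ge1$.

*Case 1: $3\phi\le n_r$.* Let $z_j$ be the flow entering $a_{r,j}$. These values are integers, and $z_1=\phi$. For $j<n_r$, the values of $d$ at $a_{r,j}$ and $b_{r,j}$ add up to $z_j-z_{j+1}$. Hence
$$Q_r\ge\tfrac12\sum_{j<n_r}(z_j-z_{j+1})^2\ge\tfrac12\sum_{j<n_r}|z_j-z_{j+1}| .$$
If $|z_j-\phi|>\phi/2$ for some $j$, this gives $Q_r>\phi/4$.

Otherwise $z_j/j\in[\frac16,\frac34]$ for every $j$ with $2\phi\le j\le3\phi$. For such $j$, the value of $d$ at $a_{r,j}$ is, for some integer $c$,
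$$z_j-\frac{cj}{j+1}=\frac j{j+1}\Bigl(z_j-c+\frac{z_j}j\Bigr).$$
Its absolute value is at least $\frac23\cdot\frac16=\frac19$. There are $\phi+1$ such indices. So in either event $\phi\le81Q_r$.

*Case 2: $3\phi>n_r$.* Here we use a Hardy-type estimate. The values $d_i$ in blocks $0,\dots,r-1$ add up to $-\phi$. By Cauchy–Schwarz, $\phi\le\sum_{s<r}\sqrt{2n_sQ_s}$. Applying Cauchy–Schwarz again, with $\sum_{s<r}2^{s-r}<1$, gives
$$\phi<\frac{3\phi^2}{n_r}\le6\Bigl(\sum_{s<r}2^{s-r}\sqrt{Q_s}\Bigr)^2\le6\sum_{s<r}2^{s-r}Q_s .$$

Summed over $r$, the bounds of Case 1 contribute at most $81Q$ and those of Case 2 at most $6Q$. $\square$

We now place the tasks. Put $h_i=(R-r)/400$ when $P_i$ is in block $r$, and let $\bar h$ be the average of the $h_i$. Block $R-s$ contains at most a fraction $4^{-s}$ of the processors, so $\bar h\le\frac1{400}\sum_{s\ge1}s4^{-s}<1$. Define
$$F_e=\sum_{i\le e}(h_i-\bar h),\qquad y_e=\omega_e\lfloor F_e/\omega_e\rfloor,\qquad y_0=y_m=0 .$$
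Since $h$ is non-increasing and nonnegative, $0\le F_e\le m\bar h\le m$. Also $F_e-1<y_e\le F_e$.

Let $\Lambda=c_\alpha m$, where $c_\alpha\ge3$ satisfies $\bigl(\frac{c_\alpha+3}{c_\alpha-2}\bigr)^{|\alpha-2|}\le2$. Then $f''$ varies by a factor of at most 2 on the interval $[\Lambda-2m,\Lambda+3m]$. The instance has two kinds of tasks.

- Link $e$ carries $2y_e/\omega_e$ tasks of size $\omega_e$, each eligible on its two ends.
- $P_i$ has private tasks, eligible only on $P_i$, of total size $\Lambda+h_i-2y_i\ge1$. Each has size at most 1, and one has size exactly 1.

So $W=1$. Let $H_0$ put every link task on the left end of its link. Its loads are $\Lambda+h_i$, and the largest is $\Lambda+R/400$.

**Lemma 3.** *In this instance $T+1\le G<\Lambda+3$, and every schedule $H\ne H_0$ satisfies $E(H)\ge(1+\Omega(m^{-3}))E(H_0)$.*

*Proof.* Given a schedule $H$, let $x_e$ be the work that it puts on the right end of link $e$. This is a flow with $x_e\le2m$. The loads of $H$ are $\Lambda+h_i+d_i$, and they lie in $[\Lambda-2m,\Lambda+3m]$.

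Splitting the tasks of each link equally gives $x=y$. The load of $P_i$ is then exactly $\sum_{j:P_i\in\mathcal M_j}w_j/|\mathcal M_j|$, and it equals
$$\Lambda+h_i+y_{i-1}-y_i\le\Lambda+h_i+F_{i-1}-F_i+1=\Lambda+\bar h+1<\Lambda+2 .$$
This proves the first claim.

Let $\mu$ be the minimum of $f''$ on the interval above. By Taylor's theorem and summation by parts,
$$E(H)-E(H_0)\ge-\sum_{e=1}^{m-1}x_e\bigl(f'(\Lambda+h_e)-f'(\Lambda+h_{e+1})\bigr)+\frac\mu2Q .$$
The difference of derivatives vanishes inside a block, and it is at most $2\mu/400$ between blocks. Lemma 2 gives
$$E(H)-E(H_0)\ge\Bigl(\frac12-\frac{174}{400}\Bigr)\mu Q\ge\frac{\mu Q}{16}.$$
If $H\ne H_0$, the first link with $x_e>0$ has $|d_e|\ge\frac12$, so $Q\ge\frac14$. Finally, $\mu=\Theta(m^{\alpha-2})$ and $E(H_0)=\Theta(m^{\alpha+1})$. $\square$

**Theorem 1.** *Fix $\alpha>1$.*

*(i) In every instance, every energy-optimal schedule has maximum load at most $T+(\frac52\log_2m+4)W$.*

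*(ii) For every $m\ge10$ there is an instance with $T\le G-W$ whose unique energy-optimal schedule has maximum load at least $G+(\frac1{800}\log_2m-4)W$. Each task is eligible on one processor or on two consecutive processors.*

*(iii) $\mathrm{add}(k)=2^{-\Theta(k)}$ as $k\to\infty$.*

*Proof.* (i) Scale so that $W=1$, and let $H$ be energy-optimal. Lemma 1 with $u=T,T+5,T+10,\dots$ gives
$$N(T+4+5j)\le\tfrac14N(T-1+5j)\qquad(j\ge0).\tag{1}$$
Hence $N(T-1+5j)\le4^{-j}m$. For $j=\lfloor\log_4m\rfloor+1$ this is less than 1, so no load exceeds $T+4+5\log_4m$.

(ii) Take the largest $R$ whose line has at most $m$ processors, and add idle processors. Then $R>\frac12\log_2m-2$. By Lemma 3, $H_0$ is the unique optimum, and its maximum load is $\Lambda+R/400>G-3+R/400$.

(iii) For the upper bound, let $W=1$, let $H$ be energy-optimal, and put $j=\lfloor k/5\rfloor\ge1$ and $u=T+5j$. By Lemma 1 and (1),
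$$OPT(T+k)-OPT\le f''(u)N(u-1)\le\alpha^2u^\alpha\,4^{1-j}N(T+4).$$
Since $OPT\ge(T+4)^\alpha N(T+4)$ and $u\le2j(T+4)$, we get $\mathrm{add}(k)\le\alpha^2(2j)^\alpha4^{1-j}=2^{-\Omega(k)}$.

For the lower bound, take the line with $R=400(\lceil k\rceil+2)$. Then $T+k<\Lambda+R/400$, so the limit excludes $H_0$. Lemma 3 gives $\mathrm{add}(k)=\Omega(m^{-3})=2^{-O(k)}$. $\square$

Next we compare with the convex relaxation of [1], in which tasks may be split among their eligible processors. Let $\lambda_i$ be the loads of its optimum, with no speed limit. We use the following consequence of [3]: any fractional assignment can be rounded to a schedule in which each load increases by at most $W$.

**Corollary 1.** *Every energy-optimal schedule satisfies $L_i\le\lambda_i+(\frac52\log_2m+5)W$ for all $i$, and the order $\log m$ is tight. Moreover, for every $k\ge1$ there is an instance in which every schedule with $L_i\le\lambda_i+kW$ for all $i$ has energy at least $(1+2^{-O(k)})OPT$.*

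*Proof.* The fractional optimum uses only the least loaded eligible processors of each task, since otherwise a small shift would lower the energy.

Fix $i$ and an energy-optimal $H$, and let $U=\{P_v:\lambda_v\le\lambda_i\}$. Any task that $H$ puts on $U$ is assigned entirely within $U$ by the fractional optimum. The sub-instance formed by these tasks and the processors $U$ therefore has minimum makespan at most $\lambda_i+W$, by [3]. The restriction of $H$ is energy-optimal for this sub-instance, so Theorem 1(i) gives the upper bound.

For the lower bounds, consider the processors on which $\lambda$ is largest. A task that uses one of them fractionally has no eligible processor outside this set. Hence $\max_i\lambda_i\le T$, and the instances in Theorem 1(ii) and (iii) prove the remaining claims. $\square$

## 5 Multiplicative Speed Limits

The loads on the line are much larger than $W$. To make the ratio to $T$ large we need $T$ comparable to $W$, and then $N(t)$ must decay faster than in (1). We first find the exact rate.

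For a set $S$ of tasks, write $w(S)=\sum_{J_j\in S}w_j$ and $q(S)=\sum_{J_j\in S}w_j^2$.

**Lemma 4.** *Let $S$ be a set of tasks of size at most 1 with $w(S)\ge1$, and let $0\le y\le1$. There is a random subset $O\subseteq S$ such that $\mathbb E\,w(O)=y$, $|w(O)-y|\le1$ always, and*
$$\mathbb E\,(w(O)-y)^2\le\tfrac12\bigl(y-y^2+\mathbb E\,q(O)\bigr).$$

*Proof.* For $y=0$ take $O=\emptyset$. Otherwise sort the sizes as $w_1\ge w_2\ge\cdots$, and let $k$ be the first index with $w_1+\dots+w_k\ge y$. Take the first $k-1$ tasks, and take the $k$-th with the probability $\theta$ that makes $\mathbb E\,w(O)=y$. Then $|w(O)-y|\le w_k\le1$, and the variance is $\theta(1-\theta)w_k^2$.

If $k\ge2$, the variance is at most $w_1^2/4\le\frac12\mathbb E\,q(O)$. If $k=1$, it equals $y(w_1-y)$, which is at most both $y-y^2$ and $yw_1=\mathbb E\,q(O)$. $\square$

**Lemma 5.** *Let $T=1$ and let $H$ be energy-optimal. Let $2\le s<t$ and $\rho=\bigl(\frac{s-1}{t+1}\bigr)^{|\alpha-2|}$. For every positive integer $n<4\rho(t-s-2)$,*
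$$N(s)\ge(s-1)^nN(t).$$

*Proof.* Let $V$ be the set of processors with load above $t$, and $U_0$ the set with load above $s$. For $r\ge1$, let $U_r$ consist of $V$ and those processors of $U_0$ on which $H$ puts less than one unit of work with home outside $U_{r-1}$. By induction, $U_0\supseteq U_1\supseteq\dots\supseteq V$.

We claim that every task on $V$ has its home in $U_{n-1}$. Given the claim, for $1\le r\le n$ each processor of $U_r$ holds more than $s-1$ units of work with home in $U_{r-1}$. Each processor is home to at most one unit. So $(s-1)|U_r|\le|U_{r-1}|$, and the lemma follows.

To prove the claim, define the *rank* of a processor outside $U_{n-1}$ as the least $r$ such that it is not in $U_r$. A processor of rank 0 has load at most $s$. A processor of rank $r\ge1$ has load in $(s,t]$, and it holds at least one unit of work whose homes have rank less than $r$.

Suppose that a task of size $w$ on $P\in V$ has its home outside $U_{n-1}$. We modify $H$ at random, as follows.

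1. Move this task home.
2. For $r=n-1,\dots,1$, treat each processor $P_i$ of rank $r$. It has received a set $I_i$ of tasks, all with home $P_i$, so $y_i=w(I_i)\le1$. Apply Lemma 4, with $y=y_i$ and fresh randomness, to its original tasks whose homes have rank less than $r$. Move the chosen set $O_i$ home.

Let $I_*$ be the set of tasks that arrive at processors of rank 0. For processors of positive rank put $d_i=y_i-w(O_i)$, so that $\mathbb E\,d_i=0$ and $|d_i|\le1$.

Treating a processor preserves the expected work waiting at untreated processors. Hence each rank receives expected work at most $w$, and $\mathbb E\,w(I_*)=w$. Every moved task arrives exactly once, so
$$\sum_i\bigl(q(O_i)-q(I_i)\bigr)=q(I_*)-w^2\le w(I_*),$$
where the sum is over processors of positive rank. Since $q(I_i)\le y_i^2$, Lemma 4 yields
$$\sum_i\mathbb E\,d_i^2\le\tfrac12\sum_i\mathbb E\bigl(y_i+q(O_i)-q(I_i)\bigr)\le\frac{nw}2 .$$

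Let $\mu$ be the minimum of $f''$ on $[s-1,t+1]$. The maximum is then $\mu/\rho$. The energy changes in three ways.

- The energy of $P$ falls by at least $wf'(t-1)$.
- Loads of rank 0 stay at most $s+1$, so their expected energy rises by at most $wf'(s+1)$.
- Loads of positive rank stay in $[s-1,t+1]$. By Taylor's theorem their expected energy rises by at most $\frac\mu{2\rho}\sum_i\mathbb E\,d_i^2$.

The expected total change is at most
$$w\mu\Bigl(\frac n{4\rho}-(t-s-2)\Bigr)<0,$$
which contradicts the optimality of $H$. $\square$

**Corollary 2.** *If $T=1$, every energy-optimal schedule satisfies $N(\kappa)\le\kappa^{-(4-o(1))\kappa}N(2)$ as $\kappa\to\infty$, uniformly over all instances.*

*Proof.* Fix an integer $\Delta\ge3$. For $t=s+\Delta$ we have $\rho\to1$ as $s\to\infty$. So Lemma 5 applies with $n=4\Delta-9$ for all $s\ge s_0$, where $s_0\ge2$ depends only on $\Delta$ and $\alpha$.

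Apply it at $s=s_0,s_0+\Delta,\dots$ as long as $s+\Delta\le\kappa$. The values $\ln(s-1)$ add up to $(1-o(1))\kappa\ln\kappa/\Delta$. Hence $N(2)\ge\kappa^{(4-9/\Delta-o(1))\kappa}N(\kappa)$. Since $\Delta$ is arbitrary, the claim follows. $\square$

The matching example alternates between very small and large tasks.

**Lemma 6.** *Fix $\delta=1/D$ with an integer $D\ge2$. For every $K\ge2$ there is an instance with at most two eligible processors per task such that, as $K\to\infty$:*

*(a) $T\le1+\delta$ and $\ln m\le\bigl(4(1-\delta)^{-3}+o(1)\bigr)K\ln K$;*

*(b) every energy-optimal schedule has a processor of load $K$;*

*(c) $OPT(K-1)\ge\bigl(1+\Omega(m^{-1}K^{-2})\bigr)OPT$.*

*Proof.* We define decreasing loads $\ell_0=K,\ell_1,\dots$. Given $\ell_k>0$, put
$$b_k=\frac{\ell_k}{\lceil\ell_k\rceil},\qquad\gamma_k=g_{\ell_k}\bigl(\ell_k-(1-\delta)b_k\bigr),\qquad f'(\ell_{k+1})=f'(\ell_k)-\frac{(1-\delta)\gamma_k}{b_k}.$$
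Since $0<\gamma_k<b_kf'(\ell_k)$, this defines a value $\ell_{k+1}\in(0,\ell_k)$. Stop at the first index $h$ with $\ell_h\le\delta$.

As $\ell_k\to\infty$, we have $b_k\to1$ and $\gamma_k\sim\frac12(1-\delta)^2f''(\ell_k)$. So the step $\ell_k-\ell_{k+1}$ tends to $\frac12(1-\delta)^3$.

On any fixed range $\delta\le\ell_k\le\ell^*$ we have $\delta\le b_k\le1$. Thus $\gamma_k/b_k\ge g_{\ell_k}(\ell_k-(1-\delta)\delta)$, which is bounded away from 0 on that range. By uniform continuity of $f'$ on $[0,\ell^*]$, the step is also bounded away from 0. Therefore
$$h\le\bigl(2(1-\delta)^{-3}+o(1)\bigr)K .$$

The processors form a rooted tree of *splitters* and *gates*. Each edge carries one task, eligible on its two ends. The root is a splitter of level 0.

- A splitter of level $k<h$ has $D\lceil\ell_k\rceil$ children, which are gates of level $k$. The tasks on these edges have size $\delta b_k$.
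- A gate of level $k$ has $\lceil\ell_k\rceil$ children, which are splitters of level $k+1$. The tasks on these edges have size $b_k$.
- A splitter of level $h$ is a leaf and has one private task of size $\ell_h$.

Putting every edge task on its lower end gives loads at most $1+\delta$. Also $m\le2(D\lceil K\rceil^2)^h$. This proves (a).

Let $H_0$ put every edge task on its upper end. Every processor of level $k$ then has load $L_i=\ell_k$. For any schedule $H$, with loads $L_i'$,
$$E(H)-E(H_0)=\sum_if'(L_i)(L_i'-L_i)+\sum_ig_{L_i}(L_i').$$
A task moved from a splitter to a gate contributes nothing to the first sum.

Suppose a gate of level $k$ passes $r\ge1$ tasks down. These contribute $-r(1-\delta)\gamma_k$ to the first sum. The gate receives at most $\delta b_k$, so its load falls by at least $r(1-\delta)b_k$. By convexity, its term in the second sum is at least $r\gamma_k$. Each gate thus pays for its own moves, and
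$$E(H)-E(H_0)\ge g_K(L'_{\rm root})\ge0 .$$

So $H_0$ is energy-optimal, and every energy-optimal schedule has root load $K$. This is (b). A schedule with root load at most $K-1$ costs at least $g_K(K-1)=\Omega(K^{\alpha-2})$ more than $H_0$. Since $E(H_0)\le mK^\alpha$, (c) follows. $\square$

**Theorem 2.** *Fix $\alpha>1$.*

*(i) In every instance with $m$ processors, every energy-optimal schedule has maximum load at most $(\frac14+o(1))\frac{\ln m}{\ln\ln m}\,T$.*

*(ii) There are instances with $m$ processors and at most two eligible processors per task in which every energy-optimal schedule has maximum load at least $(\frac14-o(1))\frac{\ln m}{\ln\ln m}\,T$.*

*(iii) $\mathrm{mul}(\kappa)=\kappa^{-(4+o(1))\kappa}$ as $\kappa\to\infty$.*

*Proof.* (i) Scale so that $T=1$. If some load exceeds $\kappa$, Corollary 2 gives $m\ge N(2)\ge\kappa^{(4-o(1))\kappa}$. Solving for $\kappa$ gives the bound.

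(ii) Apply Lemma 6 with $K=\frac14(1-\delta)^4\ln m/\ln\ln m$. For large $m$ the tree has at most $m$ processors, and we add idle ones. The ratio of the maximum load to $T$ is at least $K/(1+\delta)$, and $\delta$ may be arbitrarily small.

(iii) Let $T=1$, so that $W\le1$. For an energy-optimal schedule, Lemma 1 gives $OPT(\kappa)-OPT\le f''(\kappa)N(\kappa-1)$, while $OPT\ge N(2)$. Corollary 2 now yields $\mathrm{mul}(\kappa)\le\kappa^{-(4-o(1))\kappa}$.

Conversely, apply Lemma 6 with $K=(1+\delta)\kappa+1$. Then $\kappa T\le K-1$, so (a) and (c) give
$$\mathrm{mul}(\kappa)\ge\kappa^{-\left(4(1+\delta)(1-\delta)^{-3}+o(1)\right)\kappa}.$$
Again $\delta$ may be arbitrarily small. $\square$

## 6 Conclusion

For each fixed $\alpha>1$, a headroom of one task suffices for a constant-factor approximation of the energy. In the worst case, a factor of $1+\varepsilon$ needs a headroom of $\Theta(\log(1/\varepsilon))$ tasks, and the exact optimum needs $\Theta(\log m)$. Measured relative to the smallest feasible speed, the exact optimum needs a factor of $(\frac14+o(1))\ln m/\ln\ln m$.

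These bounds concern which schedules exist, and they do not determine the best polynomial-time approximation ratio. Two further questions remain open. We have not found the leading constant in Theorem 1. Also, our line uses many distinct task sizes, and we do not know whether a bounded number of sizes can force a headroom of $\Omega(\log m)$ tasks.

## References

1. X. Jin, F. Zhang, Y. Song, L. Fan, Z. Liu. Energy-efficient scheduling with time and processors eligibility restrictions. arXiv:1301.4131, 2013.
2. F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. FOCS 1995.
3. J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming 46, 1990.
4. Y. Azar, L. Epstein, Y. Richter, G. J. Woeginger. All-norm approximation algorithms. Journal of Algorithms 52, 2004.
5. V. S. A. Kumar, M. V. Marathe, S. Parthasarathy, A. Srinivasan. A unified approach to scheduling on unrelated parallel machines. Journal of the ACM 56, 2009.
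6. N. Alon, Y. Azar, G. J. Woeginger, T. Yadid. Approximation schemes for scheduling. SODA 1997.
7. A. Frank, K. Murota. Discrete decreasing minimization, Part II: Views from discrete convex analysis. arXiv:1808.08477.
8. D. S. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. Journal of the ACM 37, 1990.
9. A. Asadpour, A. Saberi. On the inefficiency ratio of stable equilibria in congestion games. WINE 2009.
10. A. Mamageishvili, P. Penna. Tighter bounds on the inefficiency ratio of stable equilibria in load balancing games. arXiv:1512.03484.
11. B. Awerbuch, Y. Azar, Y. Richter, D. Tsur. Tradeoffs in worst-case equilibria. Theoretical Computer Science 361, 2006.
12. M. Gairing, T. Lücking, M. Mavronicolas, B. Monien. The price of anarchy for restricted parallel links. Parallel Processing Letters 16, 2006.
13. C. Stein, J. Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. Operations Research Letters 21, 1997.
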